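# Condition Numbers and Stability of Linear Systems with a Mixed-Integer Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear systems whose coefficients can all be perturbed and whose solutions must lie in a fixed set $X\subset\mathbb R^n$, formed by the points of a rational polyhedron with $p$ prescribed integer coordinates. The set $X$ may be unbounded, and the system may have arbitrarily many equations and inequalities, with bounded real coefficients. We prove that every stably consistent system has a solution in $X$ whose norm is at most a constant, depending only on $X$, times a power of its condition number. This is a mixed-integer counterpart of Renegar's bound for linear programming. Our exponent is $O(n(p+1))$, and in the worst case the exponent must grow at least linearly with $n$. It follows that stable consistency is always determined by a bounded part of $X$. For finite rational systems, stable consistency can be decided, and the distance to ill-posedness can be approximated, in polynomial space. Deciding stable consistency is $\Pi_2^p$-hard for one equation, and hard for the universal theory of the reals for two equations.

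**Key words** Stability, linear systems, mixed-integer programming, condition number, distance to ill-posedness

## 1 Introduction

Let $P=\{x\in\mathbb R^n\mid g_i'x\ge h_i,\ i\in I\}$ be a rational polyhedron, let $M=\mathbb Z^p\times\mathbb R^{n-p}$, and suppose that the *exact constraint set* $X=P\cap M$ is nonempty. We are interested in the solutions in $X$ of a linear system

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\}$$

with real coefficients. The index sets are disjoint and may be infinite, and $T:=W\cup E\neq\emptyset$. As in Amaya and Goberna [2], the set $X$ is fixed, while $\sigma$ may be replaced by any system $\sigma_1=\{c_t'x\ge d_t,\ t\in W;\ c_t'x=d_t,\ t\in E\}$. We put

$$d(\sigma_1,\sigma)=\sup_{t\in T}\|(c_t,d_t)-(a_t,b_t)\|_\infty,\qquad \|\sigma\|=\sup_{t\in T}\|(a_t,b_t)\|_\infty .$$

Let $\Theta_c^X$ and $\Theta_i^X$ be the sets of systems with and without a solution in $X$, and let

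$$\rho^X(\sigma)=d(\sigma,\Theta_i^X),\qquad \tau^X(\sigma)=d(\sigma,\Theta_c^X).$$

The system $\sigma$ is *stably consistent* if $\rho^X(\sigma)>0$ and *stably inconsistent* if $\tau^X(\sigma)>0$. The larger of these two numbers is its *distance to ill-posedness*. The *condition number* of a stably consistent system with $\|\sigma\|<\infty$ is

$$\operatorname{cond}(\sigma)=\|\sigma\|/\rho^X(\sigma).$$

The problem of identifying the stably consistent and the stably inconsistent systems was posed in [2], where integer and Boolean programming are among the motivating cases. The characterizations obtained there concern convex sets $X$. For continuous variables the theory is well developed (see, e.g., [22], [1], [5], [6] and [12]). One of its basic results is due to Renegar [19]: a stably consistent conic system has a solution of norm $O(\operatorname{cond}(\sigma))$. Bounds of this kind allow the condition number to replace the encoding length in the complexity theory of linear programming [20].

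For integer variables, the classical bounds on solutions depend on the subdeterminants of integer data ([10], [8]). They do not apply to real data, since rounding $\sigma$ only produces a small solution of a different system. Other work treats perturbations of the right-hand side [9], condition measures of the continuous relaxation [25], the existence of one point that is feasible for all perturbations [14], and robust problems with a fixed recourse matrix [18]. In our setting the whole matrix varies, and the integer part of the solution may vary with it. We know of no earlier bound on the solutions in terms of $\operatorname{cond}(\sigma)$. Nor do we know of an earlier algorithm that decides stable consistency, or approximates $\rho^X(\sigma)$, for general unbounded $X$.

Our main result (Theorem 1) states that every stably consistent system with $\|\sigma\|<\infty$ has a solution $x\in X$ with

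$$\|x\|\le C\operatorname{cond}(\sigma)^{\kappa},\qquad \kappa:=(n+1)(9p+6), \tag{1}$$

where $\log C$ is polynomial in the encoding length of $P$. No arithmetic assumption is made on $\sigma$. We show that a bound linear in $\operatorname{cond}(\sigma)$ is false, and that the worst-case exponent is at least of order $n$. For systems of equations, when the recession cone of $P$ is a linear subspace, we obtain the exponent $4p+2$, whose order is optimal. In general we leave the optimal order open, between $n$ and $n^2$.

The proof of (1) perturbs $\sigma$ by a change of variables. We construct an affine map of $M$ into itself which hardly changes the relevant constraints, but which collapses the directions in which their solutions could escape to infinity. We call this operation *folding*. The folded system is close to $\sigma$, so it has a solution, and the image of that solution is a small solution of $\sigma$.

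Section 2 fixes the notation and constructs the folding maps. Section 3 proves (1). Sections 4 and 5 characterize stable consistency and stable inconsistency, and Section 6 gives algorithms and hardness results for finite systems.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\operatorname{rec}P$ for the recession cone of $P$, and $X_R$ for $X\cap[-R,R]^n$. The notation $\rho^Y$, $\tau^Y$ will be used for arbitrary sets $Y$. Both functions are 1-Lipschitz and positively homogeneous. Moreover $\rho^Y(\sigma)\le\|\sigma\|$, because the zero system is a limit of inconsistent ones.

After a rational rescaling we assume that $\|g_i\|\le1$ and $|h_i|\le1$. The encoding length of $P$ is $\langle P\rangle\ge n$. The letter $C$ denotes a constant between $1$ and $2^{\operatorname{poly}(\langle P\rangle)}$, which may change from one occurrence to the next. Unless otherwise stated, it depends only on $P$ and $p$. Numbered constants are of the same kind, but are fixed within a proof.

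We use the following classical results (see [23] and [7]).

- *Hoffman's bound.* The distance from a point to a nonempty set $\{x\mid Gx\ge h\}$ is at most a constant times its largest constraint violation. For rational $G$, the logarithm of the constant is polynomial in the encoding length of $G$.
- *John's theorem.* For every convex body $D\subset\mathbb R^n$ there are a point $\bar x$ and an ellipsoid $\mathcal E$ centered at the origin with $\bar x+\mathcal E\subset D\subset\bar x+n\mathcal E$. For every seminorm $\nu$ there is a linear map $A$ with $\|Ax\|\le\nu(x)\le\sqrt n\,\|Ax\|$.
- *Dirichlet's theorem.* Given $\alpha\in\mathbb R^p$ and $q\in\mathbb N$, there are an integer $1\le k\le q^p$ and $z\in\mathbb Z^p$ with $\|k\alpha-z\|_\infty\le1/q$.
- *Minkowski's second theorem.* The successive minima of a Euclidean lattice $\Lambda$ of rank $p$ satisfy $\det\Lambda\le\mu_1\cdots\mu_p\le p^{p/2}\det\Lambda$. Moreover, given independent vectors attaining the minima, $\Lambda$ has a basis which spans the same flag of subspaces and whose $j$th vector has length at most $p\mu_j$.

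The first lemma collects standard facts on rational polyhedra. A maximum of absolute values over an empty set is taken to be zero.

**Lemma 1** *(i) Let $J\subset I$ and $U=\{x\mid g_i'x=0,\ i\in J\}$. There is a linear projection $\Pi$ onto $U$ such that*

$$\Pi(M)\subset M,\qquad \|\Pi\|\le C,\qquad \|x-\Pi x\|\le C\max_{i\in J}|g_i'x|\quad\text{for all }x .$$

*There is also an isomorphism $\iota:\mathbb R^k\to U$, with $\|\iota\|,\|\iota^{-1}\|\le C$, that maps $\mathbb Z^{p_0}\times\mathbb R^{k-p_0}$ onto $M\cap U$ for some $p_0\le p$.*

*(ii) If $x\in M$, $0\le\delta\le1/C$ and $g_i'x\ge-\delta$ for all $i\in I$, then $x$ is within distance $C\delta$ of a point of $M\cap\operatorname{rec}P$.*

*(iii) Every $x\in X$ can be written as $x^0+\sum_{j=1}^nk_jr^j$, where $k_j\in\mathbb Z_+$, and $x^0\in X$ and $r^j\in\mathbb Z^n\cap\operatorname{rec}P$ have norm at most $C$.*

**Proof:** (i) Let $\bar U$ be the projection of $U$ on $\mathbb R^p$. The Hermite normal form gives a basis of $\mathbb Z^p$ whose first $p_0$ vectors generate $\bar U\cap\mathbb Z^p$. Lift these to rational vectors of $U$, and pad the other ones with zeros. Add a rational basis of $\{0_p\}\times\mathbb R^{n-p}$ that extends a basis of its intersection with $U$. We obtain a basis of $\mathbb R^n$ of polynomial encoding length. In this basis $U$ is a coordinate subspace, and $M$ consists of the vectors whose first $p$ coordinates are integers. Take for $\Pi$ and $\iota$ the coordinate projection and embedding. The estimate for $x-\Pi x$ follows from $\|x-\Pi x\|\le C\operatorname{dist}(x,U)$ and Hoffman's bound.

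(ii) By Hoffman's bound, $x$ is within $C\delta$ of $\operatorname{rec}P$. The projection of this cone on $\mathbb R^p$ is defined by inequalities with integer coefficients bounded by $C$. For $\delta$ as stated, the integer part of $x$ violates each of them by less than $1$, and so satisfies them. Now fix the integer part and apply Hoffman's bound to the continuous variables.

(iii) The polyhedron $P$ is the sum of a polytope and a cone with integer generators, all of norm at most $C$. Apply Carathéodory's theorem and round the conic coefficients down. $\square$

The next two lemmas show that any linear map becomes well conditioned after a folding that hardly changes it. The norms used in the proof are familiar from simultaneous Diophantine approximation [13]. Lattices approximating a finite set of points are studied in [11]. Here we need, in addition, that the lattice lies in the group generated by the points, with controlled coefficients.

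**Lemma 2** *Let $A:\mathbb R^p\to\mathbb R^m$ be linear, with $\|A\|\le1$, and let $0<\varepsilon\le1/2$. There is an integer $p\times p$ matrix $\pi$ such that $\|A\pi-A\|\le C\varepsilon$ and*

$$\|y\|\le C\varepsilon^{-(4p+1)}\|Ay\|\quad\text{for all }y\in\pi(\mathbb R^p).$$

*Here $C\le2^{\operatorname{poly}(p)}$ depends only on $p$.*

**Proof:** We may assume $p\ge1$. For $s\ge1$ consider the Euclidean norm

$$|z|_s=\left(\varepsilon^{-2}\|Az\|^2+s^{-2}\|z\|^2\right)^{1/2},$$

and let $\mu_1(s)\le\dots\le\mu_p(s)$ be the successive minima of $\mathbb Z^p$. They are nonincreasing in $s$. They are at most $2/\varepsilon$, since the unit vectors satisfy $|e_i|_s\le2/\varepsilon$. Put

$$k(s)=|\{j\mid\mu_j(s)\le1\}|,\qquad Q(s)=\prod_{j=1}^p\max\{1,\mu_j(s)\}.$$

Let $K\ge1$ be a number to be chosen at the end. No constant below depends on it. Among the $2p$ steps from $K^j$ to $K^{j+1}$, $0\le j<2p$, at most $p$ change $k(\cdot)$, and at most $p-1$ divide $Q(\cdot)$ by more than $2/\varepsilon$. Hence there are $s\ge1$ and $S=Ks\le K^{2p}$ such that

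$$k(s)=k(S)=:k,\qquad Q(s)\le(2/\varepsilon)\,Q(S). \tag{2}$$

The integer vectors with $|z|_s\le1$ and those with $|z|_S\le1$ therefore span the same $k$-dimensional subspace $U$.

Choose a basis $v_1,\dots,v_p$ of $\mathbb Z^p$ with $|v_j|_s\le p\mu_j(s)$ whose first $k$ vectors span $U$. By Minkowski's theorem, the product of the lengths $|v_j|_s$ is at most $C$ times the determinant of the lattice. So each $v_j$ is at distance at least $|v_j|_s/C$ from the span of the others, that is,

$$|\xi_j|\,|v_j|_s\le C\Big|\sum_i\xi_iv_i\Big|_s\quad\text{for all }\xi\in\mathbb R^p\text{ and all }j. \tag{3}$$

We next compare the quotient norms $\operatorname{dist}_s(\cdot,U)\ge\operatorname{dist}_S(\cdot,U)$ on $\mathbb R^p/U$. For either norm, the successive minima of $\mathbb Z^p\cap U$ are the first $k$ minima of $\mathbb Z^p$. By Minkowski's theorem, the two determinants of the quotient lattice are thus within a factor $C$ of $Q(s)$ and $Q(S)$. The identity map, from the second quotient norm to the first, has all its singular values at least $1$. By (2), their product is at most $C/\varepsilon$. Consequently

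$$\operatorname{dist}_s(z,U)\le(C/\varepsilon)\,|z|_S\quad\text{for all }z. \tag{4}$$

For $j\le k$ let $\alpha_j=Av_j/(\varepsilon^2|v_j|_s)$. Choose $J\subset\{1,\dots,k\}$ maximizing the $|J|$-dimensional volume spanned by $\{\alpha_j,\ j\in J\}$, the empty set having volume $1$. Let $Y$ be the span of these vectors. Since adding an index cannot increase the volume, every $\alpha_j$, $j\le k$, is within distance $1$ of $Y$. Since removing an index cannot increase it either, every $\alpha_j$, $j\in J$, is at distance at least $1$ from the span of the other chosen vectors.

To define $\pi$, write $e_i=\sum_j\xi_jv_j$ with $\xi\in\mathbb Z^p$. By (3), $|\xi_j||v_j|_s\le C/\varepsilon$. Hence

$$\sum_{j\le k}\xi_jAv_j=\sum_{j\le k}\xi_j\varepsilon^2|v_j|_s\,\alpha_j$$

is within $C\varepsilon$ of $Y$. The space $Y$ is spanned by the vectors $Av_j$, $j\in J$, whose norms are at most $p\varepsilon$. Rounding coordinates, we find an integer combination $u^i$ of $\{v_j,\ j\in J\}$ such that $Au^i$ is within $C\varepsilon$ of the displayed sum. Put $\pi e_i=u^i+\sum_{j>k}\xi_jv_j$. Then $\pi$ is an integer matrix and $\|A\pi-A\|\le C\varepsilon$.

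Finally, any $y\in\pi(\mathbb R^p)$ has the form $u+w$, with $u=\sum_{j\in J}\xi_jv_j$ and $w=\sum_{j>k}\xi_jv_j$ for some real $\xi_j$. By (3) and (4),

$$|w|_s\le C\operatorname{dist}_s(y,U)\le(C/\varepsilon)|y|_S .$$

By the choice of $J$, we have $|\xi_j|\varepsilon^2|v_j|_s\le\|Au\|$ for $j\in J$, so that

$$|u|_s\le p\varepsilon^{-2}(\|Ay\|+\|Aw\|)\le(p/\varepsilon)(|y|_S+|w|_s).$$

Therefore, for a constant $C_1$,

$$\frac{\|y\|}{s}\le|y|_s\le\frac{C_1}{\varepsilon^2}|y|_S\le\frac{C_1}{\varepsilon^2}\left(\frac{\|Ay\|}{\varepsilon}+\frac{\|y\|}{Ks}\right).$$

Taking $K=2C_1/\varepsilon^2$, we get $\|y\|\le Ks\|Ay\|/\varepsilon\le K^{2p}\|Ay\|/\varepsilon$, as required. $\square$

**Lemma 3** *Let $A:\mathbb R^n\to\mathbb R^m$ be linear, with $\|A\|\le1$, let $J\subset I$ and let $0<\varepsilon\le1/2$. There is a linear map $\pi:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) $\pi(M)\subset M$, and $g_i'\pi x=g_i'x$ for all $x$ and all $i\in J$.*

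*(ii) $\|A\pi-A\|\le C\varepsilon$.*

*(iii) $\|y\|\le C\varepsilon^{-(4p+2)}\big(\|Ay\|+\max_{i\in J}|g_i'y|\big)$ for all $y\in\pi(\mathbb R^n)$.*

**Proof:** First let $J=\emptyset$. Write $A(z,w)=A_1z+A_2w$, with $z\in\mathbb R^p$. Let $\Omega$ be the span of the right singular vectors of $A_2$ with singular value at least $\varepsilon$, and let $\bar w$ be the orthogonal projection of $w$ on $\Omega$. Let $\hat A_1$ be $A_1$ followed by the orthogonal projection on $(A_2\Omega)^\perp$, and let $\pi_1$ be given by Lemma 2 for $\hat A_1$. There is a linear map $\omega:\mathbb R^p\to\Omega$ with

$$A_1(\pi_1z-z)+A_2\omega z=\hat A_1(\pi_1z-z).$$

Define $\pi(z,w)=(\pi_1z,\ \bar w+\omega z)$. Then $\pi(M)\subset M$, and (ii) holds because $\|A_2(w-\bar w)\|\le\varepsilon\|w\|$. If $y=(z,w)$ is in the image of $\pi$, then $z\in\pi_1(\mathbb R^p)$ and $w\in\Omega$. Thus $\|\hat A_1z\|\le\|Ay\|$, and

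$$\|z\|\le C\varepsilon^{-(4p+1)}\|Ay\|,\qquad\varepsilon\|w\|\le\|A_2w\|\le\|Ay\|+\|z\| .$$

This proves (iii).

For general $J$, take $U$, $\Pi$ and $\iota$ from Lemma 1(i). Apply the previous case to $A\iota/C$ and transport the result to $U$ by $\iota$. This gives a map $\pi_0:U\to U$ that sends $M\cap U$ into itself and satisfies the two estimates on $U$. Put $\pi=\mathrm{id}-\Pi+\pi_0\Pi$. Since $\pi x-x=(\pi_0-\mathrm{id})\Pi x\in U$, statements (i) and (ii) hold. If $y\in\pi(\mathbb R^n)$, then $\Pi y\in\pi_0(U)$, and so

$$\|\Pi y\|\le C\varepsilon^{-(4p+2)}\big(\|Ay\|+\|y-\Pi y\|\big).$$

Now (iii) follows from the bound on $\|y-\Pi y\|$ in Lemma 1(i). $\square$

## 3 Size of the solutions

Multiplying $\sigma$ by a positive scalar changes neither its solutions nor its condition number. In the proofs of this section we therefore assume $\|\sigma\|=1/n$, so that $\|a_t\|\le1$, $|b_t|\le1$ and $\rho^X(\sigma)\le1$. We begin with a case in which one linear folding is enough.

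**Proposition 1** *Suppose that $W=\emptyset$ and that $\operatorname{rec}P$ is a linear subspace. If $\sigma$ is stably consistent and $\|\sigma\|<\infty$, then it has a solution in $X$ of norm at most $C\operatorname{cond}(\sigma)^{4p+2}$.*

**Proof:** Choose $A$ with $\|Ax\|\le\sup_t|a_t'x|\le\sqrt n\|Ax\|$, and apply Lemma 3 with $J=I$. The system $\{a_t'\pi x=b_t,\ t\in E\}$ is within $C_1\varepsilon$ of $\sigma$. For $\varepsilon=\rho^X(\sigma)/(2C_1)$ it has a solution $x\in X$. Then $y=\pi x$ belongs to $X$ and solves $\sigma$, so $\|Ay\|\le1$. Every $g_i$ vanishes on $\operatorname{rec}P$, and hence $|g_i'y|\le C$ by Lemma 1(iii). Lemma 3(iii) gives the bound. $\square$

In general, a folding cannot nearly preserve all the inequalities. We shall preserve some of them and satisfy the others by a long translation. The translation comes from Dirichlet's theorem, as in the theory of lattice-free convex sets (see, e.g., [3]).

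**Theorem 1** *If $\sigma$ is stably consistent and $\|\sigma\|<\infty$, then it has a solution $x\in X$ with $\|x\|\le C\operatorname{cond}(\sigma)^\kappa$, where $\kappa=(n+1)(9p+6)$.*

**Proof:** Let

$$\mathcal N=\{g_i,\ i\in I\}\cup\{a_t,\ t\in T\}\cup\{-a_t,\ t\in E\}.$$

Let $C_0$ be the constant in Lemma 3(iii). For $0<\varepsilon\le1/2$ define

$$s=C_0\varepsilon^{-(4p+2)},\qquad\eta=\varepsilon/s,\qquad K=C_1s^2\varepsilon^{-(p+2)},\qquad R=K^{n+1}.$$

The constant $C_1\ge18n$ will be chosen in part (d), and $\varepsilon$ in part (e). The constants $C$ in parts (b) and (d) do not depend on $C_1$. Note that $K\ge K\eta\ge18ns$.

(a) *Classification of the constraints.* The convex body

$$D=\{x\in\mathbb R^n\mid\|x\|\le R;\ f'x\ge-1\text{ for all }f\in\mathcal N\}$$

contains the unit ball. Take $\bar x$ and $\mathcal E$ with $\bar x+\mathcal E\subset D\subset\bar x+n\mathcal E$. The ellipsoid has $n$ semiaxes, so there is $L\in\{1,K,\dots,K^n\}$ such that none of their lengths lies in $]L,KL]$. Let $V$ be the span of the semiaxes longer than $KL$, and let $A$ be the orthogonal projection on $V^\perp$. Then

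$$\|A(x^1-x^2)\|\le2nL\quad\text{for all }x^1,x^2\in D. \tag{5}$$

Call $f\in\mathcal N$, and the corresponding constraint, *tight* if $\|f-Af\|\le\eta$, and *loose* otherwise. We have

$$|f'x|\le\|Ax\|+\eta\|x\|\quad\text{for all }x,\text{ if }f\text{ is tight}. \tag{6}$$

The ellipsoid $\mathcal E$ contains the ball of radius $KL$ in $V$, and $\bar x+\mathcal E\subset D$. Hence

$$f'\bar x\ge KL\eta-1\quad\text{if }f\text{ is loose}. \tag{7}$$

All equations are tight, because $|a_t'\bar x|\le1$ for $t\in E$.

(b) *The folding.* Let $\pi$ be given by Lemma 3 for $A$, $\varepsilon$ and $J=\{i\in I\mid g_i\text{ is tight}\}$. By Lemma 3(iii) and (6), every $y$ in its image satisfies $\|y\|\le s(2\|Ay\|+\eta\|y\|)$. Since $s\eta\le1/2$,

$$\|y\|\le4s\|Ay\|\quad\text{for all }y\in\pi(\mathbb R^n). \tag{8}$$

Together with Lemma 3(ii), this gives $\|\pi\|\le Cs$. Applying (6) to $\pi x-x$, we obtain

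$$\|\pi'f-f\|\le C\varepsilon+\eta(Cs+1)\le C\varepsilon\quad\text{if }f\text{ is tight}. \tag{9}$$

(c) *The tight constraints bound the image.* We claim that

$$y\in\pi(\mathbb R^n)\ \text{ and }\ f'y\ge-2\text{ for all tight }f\quad\Longrightarrow\quad\|y\|\le36nsL. \tag{10}$$

Otherwise there is $0<\theta<1/4$ such that $v=\theta y$ has norm $9nsL$. For tight $f$ we have $f'(\bar x/2+v)\ge-1/2-1/2$. For loose $f$, (7) gives

$$f'(\bar x/2+v)\ge(KL\eta-1)/2-9nsL\ge-1 .$$

Also $\|\bar x/2+v\|\le R/2+KL/2\le R$. Thus $\bar x/2+v$ belongs to $D$, and so does $\bar x/2$. By (5) and (8), $\|v\|\le8nsL$, which is a contradiction.

(d) *The translation.* Let $N=\lceil1/\varepsilon\rceil^p\le(2/\varepsilon)^p$ and $r=\varepsilon\bar x/N$. By Dirichlet's theorem there is an integer $1\le k\le N$ such that $kr$ is within $\sqrt p\,\varepsilon$ of a point of $M$. We have $f'(kr)\ge-\varepsilon$ for all $f\in\mathcal N$. If $\varepsilon\le1/C$, Lemma 1(ii) then gives $\lambda\in M\cap\operatorname{rec}P$ with $\|\lambda-kr\|\le C\varepsilon$. In particular,

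$$\|\lambda\|\le CR,\qquad f'\lambda\ge-C\varepsilon\quad\text{for all }f\in\mathcal N. \tag{11}$$

For loose $f$, (7) yields

$$f'\lambda\ge\frac{\varepsilon}{N}(KL\eta-1)-C\varepsilon\ge2^{-p}C_1sL-C .$$

We fix $C_1$ so large that this implies

$$f'\lambda\ge36nsL+1\quad\text{if }f\text{ is loose}. \tag{12}$$

(e) *The perturbed system.* Define $\sigma_1$ by keeping the loose constraints of $\sigma$ and taking, for the tight ones,

$$c_t=\pi'a_t,\qquad d_t=\begin{cases}b_t-a_t'\lambda,&t\in E,\\ b_t-\min\{a_t'\lambda,0\},&t\in W.\end{cases}$$

By (9) and (11), $d(\sigma_1,\sigma)\le C_2\varepsilon$ for a constant $C_2$. Take $\varepsilon=\rho^X(\sigma)/C_3$, with $C_3\ge2C_2$ large enough for part (d). Then $d(\sigma_1,\sigma)<\rho^X(\sigma)\le1$, so $\sigma_1$ has a solution $x\in X$.

Put $y=\pi x\in M$. For tight $g_i$ we have $g_i'y=g_i'x\ge h_i$. For tight $a_t$ we have $a_t'y\ge d_t$, with equality if $t\in E$. Since $|h_i|\le1$ and $|d_t|\le2$, (10) shows that $\|y\|\le36nsL$.

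The point $y+\lambda\in M$ satisfies the tight constraints of $P$, because $\lambda\in\operatorname{rec}P$. It satisfies the tight constraints of $\sigma$, by the definition of $d_t$. It satisfies all loose constraints, because $f'(y+\lambda)\ge1$ by (12). Hence it is a solution of $\sigma$ in $X$, and

$$\|y+\lambda\|\le CR\le C\varepsilon^{-(n+1)(9p+6)}\le C\operatorname{cond}(\sigma)^\kappa.\qquad\square$$

The exponent cannot be independent of the dimension, as it is for continuous variables. In the examples we do not insist that the integer variables come first.

**Example 1** Let $m\ge1$, and let $X$ consist of the points $(z,\xi,u,w)$ with $z\in\mathbb Z^{m+1}$, $\xi=(\xi_0,\dots,\xi_m)\in\{0,1\}^{m+1}$, $u,w\in\mathbb R^m$ and

$$\sum_{j=0}^m\xi_j=1,\qquad|u_j|\le1,\qquad|w_j|\le1-\xi_0-\xi_j\quad(j=1,\dots,m).$$

Here $n=4m+2$, $p=2m+2$, and the recession cone is a subspace. For an even integer $N\ge2$, let $(Bz)_j=Nz_j-z_{j+1}$, $j=1,\dots,m$, and consider

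$$\sigma_N=\Big\{Bz=\tfrac N2\xi_0e_1+\tfrac12\sum_{j=1}^m\xi_je_j+\tfrac14u+2N^2w\Big\}.$$

If $\xi_j=1$ for some $j\ge1$, the $j$th equation would place an integer in $[\frac14,\frac34]$. So every solution has $\xi_0=1$, and then $Bz=\frac N2e_1$ by integrality. It follows that $|z_2|\ge N/2$ and $|z_{m+1}|\ge N^m/2$.

Now let $d(\sigma_1,\sigma_N)\le\delta:=1/(8(n+1)N)$. The matrix of $z$ in $\sigma_1$ has a kernel vector $\ell\ne0$. We distinguish two cases.

- If $B\ell=0$, scale $\ell$ to $\frac12(1,N,\dots,N^m)$. Take $z=\frac12e_1-\ell\in\mathbb Z^{m+1}$, $\xi_0=1$ and $w=0$.
- If $B\ell\neq0$, scale $\ell$ so that $\|B\ell\|_\infty=(B\ell)_j=\frac12$ for some $j$. Let $z_k$ be an integer nearest to $-\ell_k$ for $k\ne j+1$, and let $z_{j+1}=Nz_j$. Then $(B(z+\ell))_j=\frac12$ and $\|z+\ell\|_\infty\le N$. Take $\xi_j=1$, $w_j=0$, and $w_k=(B(z+\ell))_k/(2N^2)\in[-1,1]$ for $k\ne j$.

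In both cases $(z+\ell,\xi,0,w)$ solves the equations of $\sigma_N$, and its coordinates are bounded by $N$. Its residuals in $\sigma_1$ are therefore at most $(n+1)N\delta=1/8$. The point $(z,\xi,0,w)\in X$ has the same residuals. The matrix of $u$ in $\sigma_1$ has an inverse of $\ell_\infty$-norm at most $8$, so some $u\in[-1,1]^m$ removes them. Thus $\sigma_1\in\Theta_c^X$, and $\operatorname{cond}(\sigma_N)\le16(n+1)N^3$.

Letting $N\to\infty$, we see that any exponent valid for this $X$ is at least

$$m/3=(p-2)/6=(n-2)/12 .$$

In particular, the exponent in Proposition 1 has optimal order.

## 4 Stable consistency

If $E=\emptyset$, stable consistency amounts to the existence of a strong Slater point in $X$. One direction is in [2, Proposition 3], and the other follows by increasing all the right-hand sides. With equations the classical criteria fail, even for bounded $X$.

**Example 2** Let $X$ consist of the pairs $(x,z)$, $z\in\{0,1\}^2$, with $x\in[0,1]$ if $z_1=z_2$ and $x\in[-1,0]$ otherwise. A small perturbation of $\sigma=\{x=0\}$ can be written as $x=h(z)$, where $h$ is affine with small coefficients. It is inconsistent only if $h(0,0)$ and $h(1,1)$ are negative while $h(0,1)$ and $h(1,0)$ are positive. This is impossible, since the two pairs have the same sum. So $\sigma$ is stably consistent, although it ceases to be so when $z$ is fixed at any value.

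On the other hand, on $([0,1]\times\{0\})\cup([-1,0]\times\{1\})$ the equation $x=0$ survives all small changes of its right-hand side, but $x=\delta(2z-1)$ is inconsistent for $\delta>0$.

Thus several values of the integer variables may be needed. The next result shows that finitely many always suffice.

**Theorem 2** *If $\|\sigma\|<\infty$, then for every $R>0$*

$$0\le\rho^X(\sigma)-\rho^{X_R}(\sigma)\le C\|\sigma\|R^{-1/\kappa}. \tag{13}$$

*In particular, $\sigma$ is stably consistent with respect to $X$ if and only if it is stably consistent with respect to $X_R$ for some $R$.*

**Proof:** The first inequality holds because $X_R\subset X$. Suppose that the difference is $\delta>0$. There is a system $\sigma_1$ without solutions in $X_R$ such that $d(\sigma_1,\sigma)<\rho^X(\sigma)-\delta/2$. Then $\rho^X(\sigma_1)\ge\delta/2$ and $\|\sigma_1\|\le2\|\sigma\|$. Theorem 1, applied to $\sigma_1$, gives $R\le C(4\|\sigma\|/\delta)^\kappa$, and (13) follows. $\square$

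One cannot replace $P$ by an arbitrary closed convex set in Theorem 2, nor drop the assumption $\|\sigma\|<\infty$.

**Example 3** Let

$$K^+=\{(w,y)\mid y\ge1,\ 1/y\le w\le1\},\qquad K^-=\{(0,y)\mid y\ge1\}.$$

Let $Y\subset\mathbb R^5$ consist of the points $v=(x,z,w,y)$ with $(x,z)$ in the set $X$ of Example 2, and with $(w,y)\in K^+$ if $z_1=z_2$ and $(w,y)\in K^-$ otherwise. Its four pieces are closed convex sets with the same recession cone. Hence $Y$ is the set of points of $\operatorname{cl}\operatorname{conv}Y$ with $z\in\mathbb Z^2$.

Suppose that a small perturbation $x=h(z,w,y)$ of $x=0$ has no solution in $Y$. By connectedness, $h<0$ on the pieces with $z_1=z_2$ and $h>0$ on the other two. Averaging over $z$, we find an affine function $\alpha+\beta w+\gamma y$ that is negative on $K^+$ and positive on $K^-$. Letting $y\to\infty$ gives first $\gamma=0$ and then $0<\alpha\le0$. So $x=0$ is stably consistent with respect to $Y$. However, $x=\delta(\frac1{2R}-w)$ has no solution in $Y\cap[-R,R]^5$ for any $\delta>0$.

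Now let the only exact constraint be $z\in\mathbb Z^2$. Add to $x=0$ the inequalities $k(f'v-\gamma)+y\ge0$, for all $k\in\mathbb N$ and all inequalities $f'v\ge\gamma$ valid on $Y$. After any perturbation of size at most $1/6$, these inequalities still define $\operatorname{cl}\operatorname{conv}Y$. Indeed, on that set the perturbation changes each of them by at most $y$, and the reverse inclusion follows by letting $k\to\infty$. We thus obtain the same failure with $P=\mathbb R^5$ and unbounded coefficients.

The radius provided by Theorem 2 depends on $\rho^X(\sigma)$, so it does not tell us whether this number is zero. For rational systems there is a radius that depends only on the encoding length $\langle\sigma\rangle$ and on $\langle P\rangle$.

**Proposition 2** *There is a polynomial $\varphi$ with the following property. If $\sigma$ is finite and rational, and $R\ge2^{\varphi(\langle P\rangle+\langle\sigma\rangle)}$, then $\sigma$ is stably consistent with respect to $X$ if and only if it is stably consistent with respect to $X_R$.*

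**Proof:** In this proof the constants are bounded by $2^{\operatorname{poly}(\langle P\rangle+\langle\sigma\rangle)}$. Let $\sigma$ be stably consistent with respect to $X$. Normalize it and define $\mathcal N$ as in Section 3, and consider the cone

$$H=\{x\mid f'x\ge0\text{ for all }f\in\mathcal N\}.$$

This time call $f$ tight if it vanishes on $H$, and loose otherwise. There is an integer vector $r\in H$ with $\|r\|\le C$ and $f'r\ge1$ for all loose $f$. Let $U=\{x\mid f'x=0\text{ for all tight }f\}$. Let $\Pi$ be the projection on $U$ given by Lemma 1(i) for the polyhedron $H$, and put $\pi=\mathrm{id}-\Pi$.

If $f'x\ge0$ for all tight $f$, then $x+kr\in H$ for large $k$, and so $x\in U$. By Hoffman's bound there is thus a constant $C_1$ such that

$$\|y\|\le C_1\max\{0;\ -f'y,\ f\text{ tight}\}\quad\text{for all }y\in\pi(\mathbb R^n). \tag{14}$$

Put $\lambda=\lceil2C_1+2\rceil r$. Given $\sigma_1$ with $d(\sigma_1,\sigma)\le\delta$, let $\sigma_2$ be obtained from $\sigma$ by replacing each tight constraint with $c_t'(\pi x+\lambda)\ge d_t$, or with the corresponding equation if $t\in E$. For tight $f$ we have $\pi'f=f$ and $f'\lambda=0$. Hence $d(\sigma_2,\sigma)\le C\delta$, and $\sigma_2$ has a solution $x\in X$ when $\delta$ is small.

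Let $y=\pi x\in M$. The point $y+\lambda$ satisfies the tight constraints of $P$ and of $\sigma_1$. So (14) gives

$$\|y\|\le C_1\big(1+\delta(1+\|y+\lambda\|_1)\big),$$

whence $\|y\|\le2C_1$ for small $\delta$. Then $f'(y+\lambda)\ge2$ for all loose $f$. For small $\delta$, the point $y+\lambda$ therefore also satisfies the loose constraints of $P$ and of $\sigma_1$. Every system close enough to $\sigma$ thus has a solution in $X$ of norm at most $2C_1+\|\lambda\|\le C$. $\square$

## 5 Stable inconsistency

Stable inconsistency is much simpler, because a single point certifies that a nearby system is consistent. For $(x_0,x)\in\mathbb R^{n+1}$ let

$$v(x_0,x)=\sup\{0;\ b_tx_0-a_t'x,\ t\in W;\ |b_tx_0-a_t'x|,\ t\in E\},$$

and let $\psi(u)=v(u)/\|u\|_1$ for $u\neq0_{n+1}$. The smallest perturbation that makes $x$ a solution has size $\psi(1,x)$, by the duality of the $\ell_1$ and $\ell_\infty$ norms. This is the classical backward error formula [21]. Thus, for any set $Y$,

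$$\tau^Y(\sigma)=\inf_{x\in Y}\psi(1,x). \tag{15}$$

**Proposition 3** *Let $\|\sigma\|<\infty$.*

*(i) For $R\ge C$ we have $0\le\tau^{X_R}(\sigma)-\tau^X(\sigma)\le C\|\sigma\|/R$.*

*(ii) The system $\sigma$ is stably inconsistent if and only if it has no solution in $X$ and no nonzero $r\in\operatorname{rec}P$ satisfies $\{a_t'r\ge0,\ t\in W;\ a_t'r=0,\ t\in E\}$.*

**Proof:** (i) The function $v$ is positively homogeneous and $\|\sigma\|$-Lipschitz for the $\ell_1$ norm. Hence

$$|\psi(u)-\psi(\hat u)|\le2\|\sigma\|\,\|u-\hat u\|_1/\|u\|_1 .$$

Given $x\in X\setminus X_R$, decompose it as in Lemma 1(iii) and put $\theta=R/(2\|x\|_\infty)$. The point $\hat x=x^0+\sum_j\lfloor\theta k_j\rfloor r^j\in X$ is within $C$ of $\theta x$, so it lies in $X_R$ for $R\ge C$. Apply the inequality above to $u=\theta(1,x)$ and $\hat u=(1,\hat x)$, and use (15).

(ii) Suppose that $\tau^X(\sigma)=0$, and take a minimizing sequence in (15). If it has a bounded subsequence, then $\sigma$ has a solution in the closed set $X$. Otherwise a limit of its directions is a vector $r$ as in the statement.

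Conversely, a solution in $X$ gives $\tau^X(\sigma)=0$. If $r$ is as in the statement, write $r=\sum_j\alpha_jr^j$ with $\alpha_j\ge0$ and $r^j\in\mathbb Z^n\cap\operatorname{rec}P$, and take $x^0\in X$. The points $x^k=x^0+\sum_j\lfloor k\alpha_j\rfloor r^j\in X$ tend to infinity, while $v(1,x^k)$ stays bounded. So again $\tau^X(\sigma)=0$. $\square$

## 6 Computational complexity

In this section $T$ is finite, and $P$ and $p$ are part of the input. We use the fact that first-order sentences over the reals with a fixed number of quantifier blocks can be decided in polynomial space (see [4, Remark 13.10]).

**Theorem 3** *Let $\sigma$ be finite and rational.*

*(i) Whether $\sigma$ is stably consistent, stably inconsistent or neither can be decided in space polynomial in $\langle P\rangle+\langle\sigma\rangle$.*

*(ii) The numbers $\rho^X(\sigma)$ and $\tau^X(\sigma)$ can be computed with error at most $2^{-k}$ in space polynomial in $\langle P\rangle+\langle\sigma\rangle+k$.*

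**Proof:** For an integer $R$, the condition $x\in X_R$ can be expressed by an existential formula over the reals of length polynomial in $\langle P\rangle+\log R$. To do so, write each integer variable as $-R$ plus a binary expansion whose digits satisfy $\xi^2=\xi$. Hence the statements

$$\text{“every }\sigma_1\text{ with }d(\sigma_1,\sigma)\le\delta\text{ has a solution in }X_R\text{”}, \tag{16}$$

$$\text{“some }\sigma_1\text{ with }d(\sigma_1,\sigma)\le\delta\text{ has a solution in }X_R\text{”} \tag{17}$$

are formulas of polynomial length with at most two quantifier blocks.

For (i), take $R$ from Proposition 2 and decide whether (16) holds for some $\delta>0$. Stable inconsistency is decided by Proposition 3(ii), which requires one mixed-integer feasibility test and linear programming.

For (ii), Theorem 2 and Proposition 3(i) provide $R$, with $\log R$ polynomial, such that replacing $X$ by $X_R$ changes both distances by at most $2^{-k-1}$. These distances are at most $\|\sigma\|$, so it remains to bisect on $\delta$ in (16) and (17). $\square$

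Renegar [20] considers algorithms which receive real data through approximations, and asks that they use little more accuracy than the instance requires. Such an algorithm exists in our setting.

**Corollary 1** *Let a finite real system $\sigma$, at distance $\Delta$ from ill-posedness, be given by rational approximations of any requested accuracy. There is an algorithm that stops if and only if $\Delta>0$, and then decides whether $\sigma\in\Theta_c^X$. It never requests an error smaller than $\min\{1,\Delta/8\}$.*

**Proof:** For $k=0,1,\dots$, request a rational system within $2^{-k}$ of $\sigma$, and compute its two distances with error at most $2^{-k}$. Stop if one of the computed values exceeds $2^{1-k}$. The corresponding distance for $\sigma$ is then positive, which determines the answer. The algorithm stops as soon as $2^{-k}<\Delta/4$. $\square$

We finish by showing that stable consistency is hard already for bounded sets. Let $m\in\{1,2\}$. Call a compact set $Y\subset\mathbb R^m\times\mathbb R^d$ *avoidable* if there are linear maps $H:\mathbb R^d\to\mathbb R^m$ of arbitrarily small norm with $(Hw,w)\notin Y$ for all $w$. In a mixed-integer description of $Y$, the coefficients of the auxiliary variables are perturbed too. The next lemma neutralizes these perturbations.

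**Lemma 4** *Let $Q$ be a rational polytope and $Y=\{(x,w)\mid(x,w,z)\in Q\text{ for some }z\in\{0,1\}^l\}$. One can construct in polynomial time a nonempty set $X$, consisting of the mixed-binary points of a rational polytope, such that the system $\{x=0_m\}$ is stably consistent with respect to $X$ if and only if $Y$ is not avoidable.*

**Proof:** We treat $m=2$, and write $j'$ for the index other than $j$. For $m=1$, omit the terms containing $j'$.

Add a variable $y\in\mathbb R^m$, and extend $z$ by three triples of bits to a vector $\zeta\in\{0,1\}^N$, $N=l+9$. The parities of the three triples divide $\{0,1\}^N$ into eight classes. Assign one class to each pair $(j,\theta)$, with $j\le m$ and $\theta=\pm1$, and on that class impose

$$-1\le\theta x_j\le0,\quad|x_{j'}|\le1,\quad w=0,\quad y_j=\theta,\quad|y_{j'}|\le2 .$$

On the remaining classes impose $(x,w,z)\in Q$ and $\|y\|_\infty\le6N$. This defines $X$. All the variables are bounded and the new bits take only $2^9$ values, so the usual big-$M$ inequalities describe $X$ in polynomial size.

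Solving for $x$, the systems near $\{x=0_m\}$ take the form

$$x=Hw+Gy+o(\zeta), \tag{18}$$

with $o$ affine and all coefficients on the right small. Such a system has no solution in the class of $(j,\theta)$ exactly when

$$\gamma_j+\theta o_j(\zeta)>0\ \text{ on that class},\qquad\text{where }\gamma_j:=G_{jj}-2|G_{jj'}| . \tag{19}$$

If the graph of a small $H$ misses $Y$, take $o=0$ and $G=\delta\,\mathrm{id}$. By (19) and the compactness of $Y$, the system (18) is inconsistent for small $\delta>0$.

Conversely, suppose that (18) is inconsistent. Under the uniform distribution on any class, the coordinates of $\zeta$ are pairwise independent fair bits. Averaging (19) for both signs gives $|o_j(\frac12,\dots,\frac12)|<\gamma_j$. On the class of $(j,1)$, the function $\gamma_j+o_j$ is therefore positive with mean less than $2\gamma_j$. The coefficient of $\zeta_i$ in $o_j$ is four times the mean of $(\zeta_i-\frac12)(\gamma_j+o_j)$, so its absolute value is at most $4\gamma_j$. Hence

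$$|o_j(\zeta)|\le3N\gamma_j\le3NG_{jj}\quad\text{for every }\zeta\in\{0,1\}^N .$$

Since $|G_{jj'}|<G_{jj}/2$, the equation $Gy=-o(\zeta)$ has a solution with $\|y\|_\infty\le6N$. A point $(Hw,w)\in Y$ would thus give a solution of (18) in one of the remaining classes. So the graph of $H$ misses $Y$. $\square$

Recall that $\forall\mathbb R$ is the class of problems that reduce in polynomial time to the universal theory of the reals. Their complements form the class $\exists\mathbb R$.

**Proposition 4** *For $X$ given as the mixed-binary points of a rational polytope, deciding stable consistency is $\Pi_2^p$-hard for the system $\{x_1=0\}$, and $\forall\mathbb R$-hard for the system $\{x_1=0,\ x_2=0\}$.*

**Proof:** The sets $Y$ below can be put in the form of Lemma 4 in polynomial time, using binary variables to select their pieces.

Let $m=1$. Given a 3-CNF formula $\phi$, it is $\Pi_2^p$-hard to decide whether for every $u\in\{0,1\}^k$ some $v$ satisfies $\phi(u,v)$ [24]. Let $\bar u=\sum_i2^{i-1}u_i$. Let $Y\subset\mathbb R\times\mathbb R^2$ be the union of $[-1,0]\times\{(1,0),(-1,2^k)\}$ and the segments

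$$\{0\}\times\{(1,-\theta)\mid\bar u\le\theta\le\bar u+1\},\qquad\phi(u,v)\text{ true}.$$

A small map $Hw=\alpha w_1+\beta w_2$ avoids the first set exactly when $0<\alpha<2^k\beta$. It then avoids a segment exactly when $\alpha/\beta\notin[\bar u,\bar u+1]$. So $Y$ is avoidable if and only if some $u$ admits no $v$.

Let $m=2$. Consider the following problem. Given a list of triples $(i,j,k)$ of distinct indices, are there points $q_1,\dots,q_d\in\mathbb R^2$, with strictly decreasing abscissae, such that the line $q_iq_j$ has smaller slope than $q_iq_k$ for each listed triple? By point–line duality, this contains the stretchability problem for simple pseudoline arrangements. It is therefore $\exists\mathbb R$-hard, by Mnëv's theorem [16] (see [15] for a proof, and also [17]).

Put $e_{ij}=e_{\min\{i,j\}}-e_{\max\{i,j\}}\in\mathbb R^d$. Let $Y$ be the union of the polytopes

$$([-1,0]\times[-1,1])\times\{e_i-e_{i+1}\},\qquad i<d,$$

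$$(\{0\}\times[-1,0])\times\operatorname{conv}\{e_{ik},-e_{ij}\},\qquad(i,j,k)\text{ listed}.$$

Let $H$ be small and $q_i=He_i$. It avoids the first family exactly when the abscissae of the $q_i$ strictly decrease. In that case the segment from $He_{ik}$ to $-He_{ij}$ crosses the vertical axis once. The map avoids the corresponding polytope exactly when the crossing is above the origin, that is, when $He_{ij}$ has smaller slope than $He_{ik}$. These conditions are invariant under positive scaling of $H$. So $Y$ is avoidable if and only if the required points exist.

In both cases Lemma 4 completes the proof. $\square$

For a finite rational system, a Slater point together with a rank condition is a certificate that can be checked in polynomial time. By Proposition 4, no certificate of this kind characterizes stable consistency on mixed-integer sets, unless the polynomial hierarchy collapses.
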